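\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\dep}{\mathord{=}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Supp}{\mathrm{Supp}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Ax}{\mathcal{A}}

\title{A Short Completeness Proof for Functional Dependencies\\ and Unary Marginal Atoms over Positive Semirings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hirvonen proved that a system of axioms for functional dependencies, unary marginal identities, and unary marginal distribution equivalences is sound and complete for finite teams annotated in any nontrivial, additively cancellative, positive semiring. We give a short, self-contained proof of this theorem. The earlier proof builds and balances an Armstrong relation in stages along a three-coloured multigraph. We prescribe the number of agreeing rows for every set of variables and obtain the relation from one inclusion--exclusion formula. Our proof does not use cancellativity, so the theorem holds over every nontrivial positive semiring. It also covers marginal distribution equivalences of any arity, once their axioms and the cycle rules are stated for tuples.
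\end{abstract}

\section{Introduction}

Constraints on data come both from database theory and from probability theory. A functional dependency (FD) says that the values of some variables determine the values of others. A unary marginal identity (UMI) says that two variables have the same distribution, and a unary marginal distribution equivalence (UMDE) says that they have the same distribution up to a renaming of values. All three make sense for tables whose rows are weighted by elements of a semiring $K$. Such tables are known as $K$-relations \cite{green} or $K$-teams \cite{barlag}, and they include ordinary relations, bags, and finite probability distributions.

The implication problem asks which constraints follow from a given set of constraints. Armstrong \cite{armstrong} axiomatized it for FDs. Cosmadakis, Kanellakis, and Vardi \cite{ckv} axiomatized finite implication for FDs and unary inclusion dependencies by means of cycle rules. Hirvonen \cite{hirvonen24} adapted their method to FDs+UMIs+UMDEs over probability distributions. She then showed that the same axioms are sound and complete over every additively cancellative positive semiring, and that the class has Armstrong relations over these semirings \cite[Section 4.1]{hirvonen25}. This is the first main result of \cite{hirvonen25}, and it is the theorem that we reprove. Here and below, semirings are nontrivial and teams are finite.

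The only earlier proof that we know is the one in \cite{hirvonen24,hirvonen25}. It represents the derivable unary atoms by a multigraph with three edge colours and analyses its components and cliques. Rows are added for the cliques of each component, and are repeated until certain counts are balanced. Nonunary FDs and constant variables are treated in stages of their own, and a second pass through the components fills in the remaining entries. The resulting team is verified in \cite{hirvonen24}. Cancellativity is then used in \cite{hirvonen25} to transfer it to $K$.

Our proof starts from the counts. We assign a number $g(U)$ to every \emph{set} $U$ of variables and require that exactly $g(U)$ rows agree with the first row on $U$. Since all these numbers are prescribed, inclusion--exclusion determines how many rows of each kind there must be, and it remains to see that these multiplicities are nonnegative. There is no balancing procedure and no decomposition into cliques. Unary FDs, nonunary FDs, and constancy atoms form a single case. The whole completeness proof is in Section~\ref{sec:unary} and uses no external result.

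Several ingredients are borrowed. Rows that agree with a base row on a chosen set and have fresh values elsewhere are a standard device for Armstrong relations; see \cite{bdfs,ckv,hirvonen24}. Lemma~\ref{lem:cycle} and the numbering after it adapt to sets of variables the treatment of strongly connected components in \cite{ckv} and \cite[Lemma 3.6]{hirvonen24}. Lemma~\ref{lem:count} is an explicit integer form of the idea behind Kreps's representation of rankings of sets by nonnegative weights \cite{kreps}; see also \cite{wong}, and \cite{bajgiran} for a signed version by M\"obius inversion. Recovering a table from such counts by inclusion--exclusion is familiar from itemset mining \cite{calders}. Our contribution is to use these ideas in place of the staged construction.

The proof also gives more than the original theorem. It works over every positive semiring, including the Boolean and tropical semirings, which the theorem in \cite{hirvonen25} does not cover. In Section~\ref{sec:nonunary} we apply it to marginal distribution equivalences (MDEs) of any arity. This settles the part of open question (ii) in \cite{hirvonen25} that concerns MDEs.

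\section{Preliminaries}

This section fixes the notation for semirings, teams, and atoms, following \cite{hirvonen25}.

\subsection{Semirings}

A \emph{semiring} $(K,+,\times,0,1)$ consists of a commutative monoid $(K,+,0)$ and a monoid $(K,\times,1)$, where multiplication distributes over addition on both sides and $0$ annihilates every element. We assume that $0\neq1$. The semiring is \emph{positive} if it has no zero divisors and $k+k'=0$ holds only for $k=k'=0$. It is \emph{additively cancellative} if $h+k=h+k'$ implies $k=k'$. Throughout, $K$ is positive. We use only the consequence that a nonempty sum of nonzero elements is nonzero.

\subsection{$K$-Teams and Dependencies}

Fix a finite set $D$ of variables. All atoms below have their variables in $D$, and $\Var(\bar x)$ is the set of variables in the tuple $\bar x$. A \emph{$K$-team} is a function $\X\colon X\to K$, where $X$ is a set of assignments $s\colon D\to A$ into some finite set $A$. We also call the assignments \emph{rows}. The \emph{support} and the \emph{marginals} of $\X$ are
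\[
\Supp(\X):=\{s\in X:\X(s)\neq0\},\qquad
|\X_{\bar x=\bar a}|:=\sum_{s\in X,\ s(\bar x)=\bar a}\X(s).
\]
Put $X(\bar x):=\{\bar a:|\X_{\bar x=\bar a}|\neq0\}$. By positivity, $X(\bar x)=\{s(\bar x):s\in\Supp(\X)\}$.

Satisfaction of FDs, UMIs, and MDEs, respectively, is defined by the following clauses, in which double braces denote multisets.
\begin{itemize}
\item $\X\models\dep(\bar x,\bar y)$ iff any two rows of $\Supp(\X)$ that agree on $\bar x$ also agree on $\bar y$.
\item $\X\models x\approx y$ iff $|\X_{x=a}|=|\X_{y=a}|$ for all $a\in A$.
\item $\X\models\bar x\approx^*\bar y$ iff $\{\{|\X_{\bar x=\bar a}|:\bar a\in X(\bar x)\}\}=\{\{|\X_{\bar y=\bar b}|:\bar b\in X(\bar y)\}\}$.
\end{itemize}
The tuples in an FD may be empty, so constancy atoms are included. The tuples in an MDE are nonempty and have no repeated variables. A UMDE is an MDE of the form $x\approx^*y$.

\section{Implication Problems and Axioms}

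We next state the implication problem and the axioms of \cite{hirvonen24,hirvonen25}, and check that the axioms are sound.

\subsection{Implication Problems}

We write $\Sigma\models_K\tau$ if every $K$-team that satisfies all atoms of $\Sigma$ satisfies $\tau$. We write $\Sigma\vdash\tau$ if $\tau$ can be obtained from $\Sigma$ by finitely many applications of the axioms under discussion. For a given class of atoms, the axioms are \emph{sound} over $K$ if $\Sigma\vdash\tau$ always implies $\Sigma\models_K\tau$, and \emph{complete} if the converse always holds. An \emph{Armstrong relation} for $\Sigma$ is a $K$-team that satisfies exactly those atoms $\tau$ of the class for which $\Sigma\models_K\tau$.

\subsection{Sound Axioms}

Let $\Ax$ be the following system, called $\Ax_{FD+UMI+UMDE}$ in \cite{hirvonen25}.
\begin{itemize}[leftmargin=3cm]
\item[FD1] $\emptyset\vdash\dep(\bar x,\bar y)$ whenever $\Var(\bar y)\subseteq\Var(\bar x)$.
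\item[FD2] $\{\dep(\bar x,\bar y),\dep(\bar y,\bar z)\}\vdash\dep(\bar x,\bar z)$.
\item[FD3] $\{\dep(\bar x,\bar y)\}\vdash\dep(\bar x\bar z,\bar y\bar z)$.
\item[UMI1--3] Reflexivity, symmetry, and transitivity of $\approx$ on variables.
\item[UMDE1--3] Reflexivity, symmetry, and transitivity of $\approx^*$ on variables.
\item[UMI\&UMDE] $\{x\approx y\}\vdash x\approx^*y$.
\item[CYCLE] From $\{\dep(x_i,y_i),\ y_i\approx^*x_{i+1}:1\le i\le m\}$, where $x_{m+1}:=x_1$, infer $\dep(y_j,x_j)$ and $x_j\approx^*y_j$ for any $1\le j\le m$.
\end{itemize}
There is one cycle rule for each $m\ge1$, and its variables need not be distinct. In the notation of \cite{hirvonen25}, it is $\ell$-CYCLE-UMDE with $\ell=2m-1$. The soundness argument is the one in \cite{hirvonen24,hirvonen25}.

\begin{proposition}[\cite{hirvonen25}]\label{prop:sound}
The system $\Ax$ is sound over every positive semiring.
\end{proposition}

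\begin{proof}
All axioms except CYCLE are immediate from the definitions. Let $\X$ satisfy the premises of CYCLE. Then $s(x_i)\mapsto s(y_i)$, for $s\in\Supp(\X)$, defines a surjection $f_i\colon X(x_i)\to X(y_i)$. Equal multisets have equal sizes, so
\[
|X(x_1)|\ge|X(y_1)|=|X(x_2)|\ge\dots\ge|X(y_m)|=|X(x_1)|.
\]
Hence every $f_j$ is a bijection. For $s\in\Supp(\X)$ and $a\in X(x_j)$, we thus have $s(x_j)=a$ iff $s(y_j)=f_j(a)$. This gives $\dep(y_j,x_j)$. It also gives $|\X_{x_j=a}|=|\X_{y_j=f_j(a)}|$, and therefore $x_j\approx^*y_j$.
\end{proof}

\section{Complete Axiomatizations}

We first prove that $\Ax$ is complete. We then apply the same construction to nonunary MDEs.

\subsection{Functional dependencies with unary marginal atoms}\label{sec:unary}

Fix a set $\Sigma$ of FDs, UMIs, and UMDEs. For $U,V\subseteq D$, write $U\to V$ if $\Sigma\vdash\dep(\bar x,\bar y)$ for tuples $\bar x$ and $\bar y$ listing $U$ and $V$. By FD1 and FD2, the choice of tuples does not matter, $\to$ is transitive, and $U\to V$ whenever $V\subseteq U$. Write $\{x\}\sim\{y\}$ if $\Sigma\vdash x\approx^*y$. This is an equivalence relation on singletons.

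Write $U\preceq V$ if some walk consisting of $\to$-steps and $\sim$-steps leads from $U$ to $V$. This is a preorder on the subsets of $D$, and $D\preceq U$ for all $U$. Let $U\equiv V$ mean that $U\preceq V\preceq U$.

\begin{lemma}\label{lem:cycle}
If $U\to V$ and $U\equiv V$, then $V\to U$. If $\{x\}\equiv\{y\}$, then $\{x\}\sim\{y\}$.
\end{lemma}

\begin{proof}
It suffices to show that, on any closed walk, every $\to$-step can be reversed and all singletons are $\sim$-related. Insert the step $\{z\}\sim\{z\}$ at each visit to a singleton $\{z\}$. If the walk now has no $\sim$-step, then it has no singleton, and the claim follows from the transitivity of $\to$.

Otherwise the $\sim$-steps cut the walk into possibly empty runs of $\to$-steps. Say that the $i$th run leads from $\{x_i\}$ to $\{y_i\}$. Then $\{x_i\}\to\{y_i\}\sim\{x_{i+1}\}$ cyclically, so CYCLE gives $\{y_i\}\to\{x_i\}$ and $\{x_i\}\sim\{y_i\}$ for all $i$. The first conclusion closes each run into a cycle of $\to$-steps, so its steps can be reversed by transitivity. The second shows that all the $\{x_i\}$ and $\{y_i\}$ are $\sim$-related, and every singleton on the walk is among them.
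\end{proof}

Number the $\equiv$-classes $0,1,2,\dots$ along a linear extension of the partial order induced by $\preceq$. Let $r(U)$ be the number of the class of $U$, and put
\[
N:=2^{|D|},\qquad g(U):=N^{r(U)}.
\]
Then $g(D)=1$, and $g(U)=g(V)$ iff $U\equiv V$. If $S\subseteq T$, then $T\to S$, so $r(T)\le r(S)$. By Lemma~\ref{lem:cycle}, equality holds here exactly when $S\to T$. Thus, for $S\subseteq T$,
\begin{equation}\label{eq:fd}
g(T)=g(S)\ \text{ if }S\to T,\qquad g(T)\le g(S)/N\ \text{ otherwise.}
\end{equation}
The second part of the lemma gives
\begin{equation}\label{eq:mde}
g(\{x\})=g(\{y\})\iff\Sigma\vdash x\approx^*y.
\end{equation}

\begin{lemma}\label{lem:count}
There is a sequence $S_1,\dots,S_n$ of subsets of $D$ such that every $U\subseteq D$ satisfies $U\subseteq S_i$ for exactly $g(U)$ indices $i$.
\end{lemma}

\begin{proof}
For $S\subseteq D$, define the integer
\[
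w(S):=\sum_{T\supseteq S}(-1)^{|T\setminus S|}\,g(T),
\]
where all sums range over subsets of $D$. Suppose that $S\to S\cup\{v\}$ for some $v\notin S$. By FD3, $T\to T\cup\{v\}$ for every $T\supseteq S$. By \eqref{eq:fd}, the terms for $T$ and $T\cup\{v\}$, where $v\notin T$, cancel in pairs, so $w(S)=0$. If there is no such $v$, then $S\to T$ fails for each of the at most $N-1$ proper supersets $T$ of $S$. In this case \eqref{eq:fd} gives $w(S)\ge g(S)-(N-1)g(S)/N>0$.

We can therefore list each $S$ exactly $w(S)$ times. The number of listed sets containing $U$ is
\[
\sum_{S\supseteq U}w(S)=\sum_{T\supseteq U}g(T)\sum_{U\subseteq S\subseteq T}(-1)^{|T\setminus S|}=g(U),
\]
since the inner sum vanishes unless $T=U$.
\end{proof}

\begin{theorem}\label{thm:main}
Over every positive semiring $K$, the system $\Ax$ is sound and complete for FDs+UMIs+UMDEs.
\end{theorem}

\begin{proof}
Soundness is Proposition~\ref{prop:sound}. For completeness, we construct a $K$-team that satisfies exactly the atoms derivable from $\Sigma$. Such a team satisfies $\Sigma$ and refutes every $\tau$ with $\Sigma\nvdash\tau$.

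Take $S_1,\dots,S_n$ from Lemma~\ref{lem:count}. Since $g(D)=1$, the set $D$ occurs exactly once, say as $S_1$. Let $[x]:=\{y\in D:\Sigma\vdash x\approx y\}$ be the equivalence class of $x$ under derivable marginal identity. For $1\le i\le n$, define
\[
s_i(x):=\begin{cases}
([x],\,0)&\text{if }x\in S_i,\\
\bigl([x],\,|\{j\le i:x\notin S_j\}|\bigr)&\text{if }x\notin S_i.
\end{cases}
\]
So the rows with $x\notin S_i$ are numbered $1,2,\dots$ in column $x$, and only the value $([x],0)$ can repeat in that column. Hence, for $i\neq j$,
\begin{equation}\label{eq:agree}
s_i\text{ and }s_j\text{ agree on }U\iff U\subseteq S_i\cap S_j.
\end{equation}
Taking $U=D$ shows that the rows are distinct. Let $X:=\{s_1,\dots,s_n\}$, and let $\X$ give every row the weight $1$.

\smallskip\noindent\textbf{(FD)} Let $U:=\Var(\bar x)$ and $W:=\Var(\bar x\bar y)$. By FD1--FD3, $\Sigma\vdash\dep(\bar x,\bar y)$ iff $U\to W$. By \eqref{eq:fd}, this holds iff $g(U)=g(W)$, that is, iff every $S_i$ containing $U$ contains $W$. If so, then $\X\models\dep(\bar x,\bar y)$ by \eqref{eq:agree}. If instead some $S_i$ contains $U$ but not $W$, then $s_1$ and $s_i$ violate $\dep(\bar x,\bar y)$.

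\smallskip\noindent\textbf{(UMDE)} Column $x$ contains the value $([x],0)$ exactly $g(\{x\})$ times, and each value $([x],t)$ with $1\le t\le n-g(\{x\})$ once. So $g(\{x\})$ determines the multiset of marginals of $x$. Conversely, all these values have nonzero marginals by positivity. The multiset therefore has size $n-g(\{x\})+1$, and it determines $g(\{x\})$. By \eqref{eq:mde}, $\X\models x\approx^*y$ iff $\Sigma\vdash x\approx^*y$.

\smallskip\noindent\textbf{(UMI)} If $\Sigma\vdash x\approx y$, then $[x]=[y]$, and $g(\{x\})=g(\{y\})$ by UMI\&UMDE and \eqref{eq:mde}. The two columns then contain the same values equally often, so $\X\models x\approx y$. Otherwise $[x]\neq[y]$. The value $([x],0)$ then has a nonzero marginal for $x$ and does not occur in column $y$, so $\X\not\models x\approx y$.
\end{proof}

The set $X$ in this proof does not depend on $K$, which gives the following.

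\begin{corollary}
For every set $\Sigma$ of FDs, UMIs, and UMDEs, there is one set of rows which, with all weights equal to $1$, is an Armstrong relation for $\Sigma$ over every positive semiring.
\end{corollary}

\begin{example}
Let $D=\{x,y,z\}$ and $\Sigma=\{\dep(x,y),\ y\approx^*z\}$, so that $N=8$. One admissible numbering gives the following values.
\[
\begin{array}{c|cccccccc}
S&xyz&xz&yz&xy&x&y&z&\emptyset\\\hline
r(S)&0&0&1&2&2&3&3&4\\
g(S)&1&1&8&64&64&512&512&4096\\
w(S)&1&0&7&63&0&441&504&3080
\end{array}
\]
The sets that contain $x$ but not $y$ get multiplicity $0$, so the FD holds. The UMDE holds because $y$ and $z$ lie in equally many listed sets: $1+7+63+441=1+7+504$.
\end{example}

\begin{remark}
In \cite{hirvonen25}, cancellativity ensures that sums $1+\dots+1$ of different lengths are different, and it is noted there that any element with pairwise distinct multiples would serve instead. We need neither assumption, because we distinguish two multisets of marginals by their sizes. This observation depends only on the shape of the columns and is separate from Lemma~\ref{lem:count}.
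\end{remark}

\subsection{Marginal distribution equivalences of any arity}\label{sec:nonunary}

As in \cite{hirvonen25}, let MDE1--MDE3 be reflexivity, symmetry, and transitivity of $\approx^*$ on tuples, and let MDE4 permute the two sides of an MDE independently. Obtain $\Ax^+$ from $\Ax$ by replacing UMDE1--3 with MDE1--MDE4, and by allowing nonempty repetition-free tuples in place of the variables in CYCLE.

\begin{theorem}\label{thm:nonunary}
Over every positive semiring, $\Ax^+$ is sound and complete for FDs+UMIs+MDEs, and this class has Armstrong relations.
\end{theorem}

\begin{proof}
MDE1--MDE4 are sound by definition, and the proof of Proposition~\ref{prop:sound} applies unchanged to tuples.

For completeness, let $\vdash$ refer to $\Ax^+$. For nonempty $U$ and $V$, let $U\sim V$ mean that $\Sigma\vdash\bar x\approx^*\bar y$ for repetition-free tuples listing $U$ and $V$. By MDE1--MDE4, this is a well-defined equivalence relation on the nonempty subsets of $D$. Lemma~\ref{lem:cycle} and its proof now hold with nonempty sets in place of singletons. We obtain \eqref{eq:fd} as before, and \eqref{eq:mde} becomes the statement that $g(U)=g(V)$ iff $U\sim V$, for nonempty $U$ and $V$.

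Build $\X$ as in Theorem~\ref{thm:main}. The cases (FD) and (UMI) are unchanged. By \eqref{eq:agree}, the $g(U)$ rows with $U\subseteq S_i$ share one value on $U$, and each other row has a value of its own. The multiset of marginals on $U$ is therefore determined by $g(U)$ and has size $n-g(U)+1$. So an MDE between $U$ and $V$ holds in $\X$ iff $g(U)=g(V)$, that is, iff it is derivable.
\end{proof}

Hirvonen \cite{hirvonen25} asks whether MDE1--MDE4 alone are complete for MDEs. The answer depends on whether the two sides of an atom must have the same length, as in \cite{hirvonen24}, or may have different lengths, as in \cite{hirvonen25}.

\begin{proposition}
Let $K$ be a positive semiring.
\begin{enumerate}[label=(\roman*)]
\item MDE1--MDE4 are sound and complete over $K$ for MDEs whose two sides have equal length.
\item If the lengths may differ and $|D|\ge3$, then MDE1--MDE4 are not complete over $K$.
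\end{enumerate}
\end{proposition}

\begin{proof}
For (i), let $U\to V$ mean $V\subseteq U$, a relation that obeys FD1--FD3. Define $\sim$ on nonempty sets by derivability from $\Sigma$ with MDE1--MDE4. These rules preserve equality of lengths, so no step of a walk increases cardinality. On a closed walk, every $\to$-step therefore has the form $U\to U$. This gives both conclusions of Lemma~\ref{lem:cycle}, the second for all nonempty sets. Define $g$ and $\X$ as before, with $[x]:=\{x\}$. As in Theorem~\ref{thm:nonunary}, $\X$ satisfies exactly the derivable MDEs.

For (ii), take distinct $x,y,z\in D$ and suppose that $\X\models x\approx^*xy$. Then the projection of $X(xy)$ onto $X(x)$ is a bijection, so $\X\models\dep(x,y)$. Hence the projection of $X(xyz)$ onto $X(xz)$ is a bijection that preserves marginals. This shows that $\{x\approx^*xy\}\models_K xz\approx^*xyz$. However, by induction on deductions, in every atom derived from $x\approx^*xy$ by MDE1--MDE4 the two sides either have the same set of variables or have the sets $\{x\}$ and $\{x,y\}$ in some order. So $xz\approx^*xyz$ is not derivable.
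\end{proof}

\section{Conclusion and Open Questions}

We have derived the completeness theorem for FDs+UMIs+UMDEs from an ordering of the sets of variables and one application of inclusion--exclusion. As a consequence, implication for this class is the same over all positive semirings, and this remains true for MDEs of any arity. The explicit formula has a cost in size: our team has $g(\emptyset)\le2^{|D|(2^{|D|}-1)}$ rows, and this number can be doubly exponential in $|D|$. We leave two questions.
\begin{itemize}
\item[(i)] Can the construction, with suitable nonuniform weights, answer the corresponding question of \cite{hirvonen25} for nonunary marginal distribution inclusions?
\item[(ii)] Implication for FDs+UMIs+UMDEs is decidable in polynomial time \cite{hirvonen24}. Does this remain true with MDEs of any arity?
\end{itemize}

\end{document}
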